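# Contractivity of the Closed Loop in Online Feedback Optimization: A Sharp Gain Bound and the Role of Constraint Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Online Feedback Optimization (OFO) of a stable linear plant with a smooth, strongly convex input cost and a smooth, convex state cost. The plant and the reduced model are contracting, and we ask whether a small controller gain makes their interconnection contracting too. Without input constraints, and for plants with negative Euclidean log norm, we give a closed-form gain bound that guarantees contractivity and does not involve the strong convexity parameter. No bound in the same constants can be larger: at every higher gain, some admissible loop has two periodic responses to one sinusoid. For the projected gradient flow on a closed convex set with nonempty interior, the answer depends on the set. Every such loop is incrementally exponentially stable at small gain if and only if successive orthogonal projections onto the tangent subspaces of the set always converge. Otherwise, one fixed plant with fixed quadratic costs fails to entrain at every small gain, under a disturbance that depends on the gain. Among semialgebraic sets, the condition holds exactly for polyhedra. We also give an explicit gain bound in terms of a geometric constant of the set, with optimal order when that constant is large.

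## 1. Introduction

*Problem description and motivation.* OFO steers a stable plant to an optimal steady state by running a gradient flow on measurements. For a small controller gain $\epsilon$, the loop is a two-time scale system. Cothren, Bullo, and Dall'Anese [7] observed that its fast sub-system and its reduced model are both contracting, and used this to bound the distance from the optimizer. They establish contractivity of the interconnection itself only for linear time-invariant (LTI) dynamics [7, Thm. 7.2].

This suggests a question: *is the nonlinear OFO loop itself contracting, and for which gains?* A tracking bound confines solutions to a tube, but does not make them approach each other. Contractivity makes the long-run response a function of the disturbance alone. In particular, it gives entrainment: a periodic disturbance produces one globally attracting periodic response. We study the question for the gradient controller of [7] and for its projected version, which enforces input constraints.

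*Literature review.* Gain bounds for convergence of OFO to an equilibrium appear in [14, 11], and [11] includes projected flows. Tracking is certified by linear matrix inequalities in [6]. Recent work gives explicit discrete-time bounds [5] and stability at all gains under strong regularization [2]. Projected integral controllers are studied at low gain in [18] and for passive plants in [19]. Contraction theory was applied to singular perturbations in [8]. Global exponential stability does not imply entrainment in general [10], so results on equilibria do not settle our question. To our knowledge, neither the optimal gain for contractivity nor the role of the constraint set has been determined.

Our geometric conditions come from the theory of products of projections. In finite dimension, projections onto finitely many subspaces converge in any order [15, 1]. Inequalities that bound displacement by loss of norm were developed by Sakai [17] and by Kirchheim, Kopecká, and Müller [12, 13]. The good behavior of polyhedra in reflection problems, and its link with matrix products, is known from [9, 20].

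*Contributions.*

- **Theorem 4.1.** For unconstrained loops with $\mu(A)<0$, we find the largest gain bound for contractivity that depends only on $\mu(A)$, the norm of the steady-state gain, and the two smoothness constants. It is strictly below the tracking threshold of [7].
- **Theorem 4.4.** We characterize the convex input sets on which small gain always gives incremental exponential stability. By Corollary 6.2, the semialgebraic ones are exactly the polyhedra.
- **Theorem 4.5.** We give an admissible gain inversely proportional to a constant $\sigma(U)$ of the input set, and show that this order is optimal for large $\sigma(U)$. The constant equals $1$ for boxes in every dimension and is of order $m$ for the regular $m$-gon.

*Organization.* Section 2 collects preliminaries. Section 3 introduces the loop and a motivating example. Section 4 states the main results, and Section 5 proves them. Section 6 treats common constraint sets, and Section 7 concludes.

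## 2. Notation and Preliminaries

*a) Notation.* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mu(A)=\lambda_{\max}((A+A^\top)/2)$ for the log norm. When we identify $\mathbb R^2$ with $\mathbb C$, the inner product is $\langle a,b\rangle=\operatorname{Re}(a\bar b)$.

*b) Contraction and entrainment.* A system driven by a disturbance $w$ is *incrementally exponentially stable* (IES) if there are $C,\rho>0$, independent of $w$, such that any two solutions with the same $w$ satisfy
$$\|x(t)-\tilde x(t)\|\le Ce^{-\rho(t-s)}\|x(s)-\tilde x(s)\|,\qquad t\ge s.$$
It is *strongly contracting* with rate $\rho$ in a given norm if this holds in that norm with $C=1$; see [4]. An IES system has a unique, globally attracting $T$-periodic solution for each $T$-periodic $w$, because an iterate of the period map is a contraction. We say that a system *fails to entrain* if some smooth $T$-periodic disturbance admits two distinct $T$-periodic solutions.

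*c) Convex sets.* Let $U$ be closed and convex with nonempty interior, and let $N_U(y)$ be its normal cone at $y$. A boundary point $y$ is *smooth* if $N_U(y)$ is a single ray. Let $\mathcal N$ be the set of outward unit normals at smooth points. We use two facts.

- **(F1)** $U$ is the intersection of its supporting half-spaces at smooth points [16, Thm. 18.8]. Countably many suffice, by the Lindelöf property.
- **(F2)** If $y$ is smooth with normal $n$, and $K\subset\{v:\langle n,v\rangle<0\}$ is compact, then $y+rK\subset U$ for all small $r>0$. Indeed, this open half-space is the interior of the tangent cone, hence the union of the nested open sets $(\operatorname{int}U-y)/r$.

## 3. Online Feedback Optimization with Input Constraints

On the time scale of the controller, the OFO loop is
$$\dot u\in-\nabla\phi(u)-G^\top\nabla\psi(z)-N_U(u),\qquad \epsilon\dot z=Az+Bu+Ew,\tag{3.1}$$
where $u\in U\subseteq\mathbb R^{n_u}$, $z\in\mathbb R^{n_z}$, and $G:=-A^{-1}B$. For $U=\mathbb R^{n_u}$ this is the system of [7]. The following assumptions hold throughout.

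**Assumption 3.1 (Plant).** The matrix $A$ is Hurwitz and $w$ is locally absolutely continuous. △

**Assumption 3.2 (Costs).** The cost $\phi$ is $\nu$-strongly convex with $\nu>0$, and $\psi$ is convex. Their gradients are Lipschitz with constants $\ell_\phi$ and $\ell_\psi$. △

**Assumption 3.3 (Input set).** The set $U$ is closed and convex, with nonempty interior. △

Define
$$L:=\|G\|^2\ell_\psi,\qquad \ell:=\ell_\phi+L.$$
System (3.1) is a Lipschitz perturbation of a maximal monotone inclusion. It therefore has a unique, locally Lipschitz solution from every initial state with $u(0)\in U$ [3, Ch. III]. The reduced model replaces $z$ by $Gu-A^{-1}Ew$. Since $N_U$ is monotone, the reduced model is strongly contracting with rate $\nu$ for every $U$.

Our constrained counterexamples use the *two-lag loops*
$$\dot u\in-\nu u-Qz_2-N_U(u),\qquad \epsilon\dot z_1=u-z_1,\qquad \epsilon\dot z_2=z_1-z_2+w,\tag{3.2}$$
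with $0<\nu\le1$ and $0\prec Q\preceq I$. These are instances of (3.1) with $\phi=\frac\nu2\|u\|^2$ and $\psi=\frac12z_2^\top Qz_2$.

**Example 3.4 (A loop in which the gain is irrelevant).** Take (3.2) with $Q=I$ and $U$ the unit disc in $\mathbb C$. Set
$$\Omega=\sqrt3/\epsilon,\qquad Z=i\Omega+\nu+(1+i\sqrt3)^{-2},$$
so that $\operatorname{Re}Z=\nu-\frac18$. For $w=\hat we^{i\Omega t}$, the input $u=\hat ue^{i\Omega t}$ gives a periodic solution whenever
$$|\hat u|=1,\qquad (Z+\lambda)\hat u=-\hat w/(1+i\sqrt3)\quad\text{for some }\lambda\ge0.$$
If $\nu<\frac18$, then $\lambda=0$ and $\lambda=\frac14-2\nu$ give the same value of $|Z+\lambda|$. Thus $|\hat w|=2|Z|$ yields two periodic solutions, *for every* $\epsilon>0$. This is a form of the classical jump resonance.

If $\nu>\frac18$, then $\nu+(1+\epsilon s)^{-2}$ is strictly positive real. The Kalman–Yakubovich–Popov lemma and the monotonicity of $N_U$ then give strong contractivity for every $\epsilon>0$. △

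## 4. Contractivity of the Closed Loop

### 4.1. Unconstrained Inputs

**Theorem 4.1 (Sharp gain bound).** *Let $U=\mathbb R^{n_u}$, $c:=-\mu(A)>0$, and $L>0$. Define*
$$\epsilon^*:=\frac{2c}{L+\sqrt{L\ell}}.$$

*(i) If $0<\epsilon<\epsilon^*$, then (3.1) is strongly contracting with rate $(1-\sqrt{\epsilon/\epsilon^*})\min\{\nu,c/\epsilon\}$ in the norm*
$$\Big(\|u\|^2+\sqrt{L/\ell}\,\frac{\|z-Gu\|^2}{\|G\|^2}\Big)^{1/2}.$$

*(ii) Prescribe any positive values of $c,\|G\|,\ell_\phi,\ell_\psi$ and any $\epsilon>\epsilon^*$. There is a loop with these constants, with $n_u=2$, $n_z=4$, and some $\nu>0$, that fails to entrain under a sinusoidal disturbance.*

**Remark 4.2 (Comparison with earlier bounds).** The tracking threshold in [7, Thm. 6.1] is $c/L$, which exceeds $\epsilon^*$ by the factor $(1+\sqrt{\ell/L})/2>1$. That threshold therefore does not guarantee entrainment.

The argument of [7, Thm. 7.2], applied to (3.1), gives contractivity for $\epsilon<c\nu/(L(\nu+\ell))$. The discrete-time bound [5, Thm. 1] has the same form. Such bounds vanish as $\nu\to0$, whereas $\epsilon^*$ does not depend on $\nu$. The proof of (i) uses quadratic constraints on gradients, as in [6]. △

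### 4.2. Constrained Inputs

For $n\in\mathcal N$, let $P_n:=I-nn^\top$ be the orthogonal projection onto the tangent subspace $n^\perp$. Let $\mathcal S$ be the set of finite products of these matrices, including $I$.

**Definition 4.3.** The set $U$ is *rigid* if every sequence $\xi_{k+1}=P_{n_k}\xi_k$ with $n_k\in\mathcal N$ converges. For $\delta\ge0$, let $\sigma_\delta(U)$ be the least $\sigma\ge0$ such that
$$\|M\xi-\xi\|^2\le\delta^2\|\xi\|^2+\sigma\big(\|\xi\|^2-\|M\xi\|^2\big)\qquad\text{for all }M\in\mathcal S,\ \xi\in\mathbb R^{n_u}.\tag{4.1}$$
Set $\sigma_\delta(U)=\infty$ if there is no such number, and write $\sigma(U):=\sigma_0(U)$.

If $U\ne\mathbb R^{n_u}$, taking $M=P_n$ shows that $\sigma(U)\ge1$.

**Theorem 4.4 (When small gain suffices).** *There is a universal constant $\epsilon_0\in(0,1]$ such that the following holds.*

*(i) If $U$ is rigid, then each loop (3.1) on $U$ is IES for all sufficiently small $\epsilon>0$.*

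*(ii) If $U$ is not rigid, then there are fixed $\nu$ and $Q$ for which the two-lag loop (3.2) fails to entrain at every $\epsilon\in(0,\epsilon_0]$.*

For the quantitative result, define the plant constants
$$b_j:=\int_0^\infty\tau^j\|e^{A\tau}B\|\,d\tau,\qquad j=0,1.$$

**Theorem 4.5 (Size of the admissible gain).** *Let $U\ne\mathbb R^{n_u}$.*

*(i) If $\sigma(U)<\infty$ and $L>0$, then (3.1) is IES whenever*
$$0<\epsilon\le\frac1{8\,\sigma(U)\,b_1\max\{\ell_\psi b_0,\sqrt{\ell\ell_\psi}\}}.$$
*In particular, every two-lag loop is IES for $\epsilon\le1/(48\,\sigma(U))$.*

*(ii) If $3200/\sigma(U)<\epsilon\le\epsilon_0$, then some two-lag loop on $U$ with gain $\epsilon$ fails to entrain.*

**Remark 4.6 (Scope).** The positive results allow disturbances of any size and speed. The disturbances in Theorems 4.4(ii) and 4.5(ii) depend on $\epsilon$, vary at least as fast as the plant, and may be large. If $U$ is a cone, homogeneity allows them to be made arbitrarily small together with their derivatives. The results concern the projected flow (3.1), not the damped projection schemes of [2, 18]. △

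## 5. Proofs

For two solutions with the same disturbance, write
$$\xi=\tilde u-u,\qquad\zeta=\tilde z-z,\qquad X=(\xi,\zeta),\qquad\eta=\zeta-G\xi,$$
$$p=\nabla\phi(\tilde u)-\nabla\phi(u),\qquad q=\nabla\psi(\tilde z)-\nabla\psi(z),\qquad d=-p-G^\top q.$$
Let $\alpha=\langle\xi,p\rangle^{1/2}$ and $\beta=\langle\zeta,q\rangle^{1/2}$. Strong convexity and the cocoercivity of gradients of smooth convex functions give
$$\nu\|\xi\|^2\le\alpha^2,\qquad\|q\|\le\sqrt{\ell_\psi}\,\beta,\qquad\|d\|\le\sqrt{\ell_\phi}\,\alpha+\sqrt L\,\beta\le\sqrt{\ell(\alpha^2+\beta^2)}.\tag{5.1}$$
Since $G\xi=\zeta-\eta$, we also have
$$\langle\xi,d\rangle=-\alpha^2-\beta^2+\langle\eta,q\rangle.\tag{5.2}$$

### 5.1. Proof of Theorem 4.1

Put $\theta=\sqrt{L/\ell}$, $\lambda=c/\epsilon$, and $\lambda^*=c/\epsilon^*$. Then $L=\ell\theta^2$, $\ell_\phi=\ell(1-\theta^2)$, and $\lambda^*=\ell\theta(1+\theta)/2$. Hence
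$$\theta^2\ell_\phi+(1+\theta)^2L=4\theta\lambda^*,\qquad\frac{(1-\theta)^2}{\ell_\phi}+\frac{\theta^2}L=\frac\theta{\lambda^*}.\tag{5.3}$$

*(a) Contractivity.* Here $\dot\xi=d$ and $\dot\eta=\epsilon^{-1}A\eta-Gd$. Let $y=\|\eta\|/\|G\|$, $\gamma^2=\alpha^2+\beta^2$, and $V=\frac12(\|\xi\|^2+\theta y^2)$. By (5.1)–(5.3) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\dot V&\le-\gamma^2-\theta\lambda y^2+y\big(\theta\sqrt{\ell_\phi}\,\alpha+(1+\theta)\sqrt L\,\beta\big)\\
&\le-\gamma^2-\theta\lambda y^2+2\sqrt{\theta\lambda^*}\,\gamma y\\
&\le-\big(1-\sqrt{\lambda^*/\lambda}\big)(\gamma^2+\theta\lambda y^2).
\end{aligned}$$
Since $\gamma^2+\theta\lambda y^2\ge2\min\{\nu,\lambda\}V$, this proves (i).

*(b) An interpolation fact.* Suppose $a,b\in\mathbb C$ and $k>0$ satisfy $|a|^2<k\langle a,b\rangle$. For $r>0$, the function $h(v)=\frac k2(|v|-r)_+^2$ is convex and rotation invariant, with $k$-Lipschitz gradient. Set $v=(r+|a|/k)\,a/|a|-b$. As $r\to\infty$,
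$$|v|^2=r^2+2r\big(|a|/k-\langle a,b\rangle/|a|\big)+O(1).$$
Thus $|v|<r$ for large $r$, and then $\nabla h(v)=0$ and $\nabla h(v+b)=a$.

*(c) Sharpness.* Let $\lambda<\lambda^*$. By (5.3), there is $s$ with
$$(1-\theta)^2/\ell_\phi<s<\theta/\lambda-\theta^2/L.$$
For $\Omega>0$, define
$$\hat\xi=i/\Omega,\qquad\hat\zeta=\hat\xi+1/\lambda,\qquad\hat p=1-\theta+i\Omega s,\qquad\hat q=\theta-i\Omega s.$$
Then $i\Omega\hat\xi=-\hat p-\hat q$, $\langle\hat p,\hat\xi\rangle=s$, and $\langle\hat q,\hat\zeta\rangle=\theta/\lambda-s$. Fix $\Omega$ so small that
$$|\hat p|^2<\ell_\phi\langle\hat p,\hat\xi\rangle,\qquad|\hat q|^2<L\langle\hat q,\hat\zeta\rangle.$$
Take $G=(g_1,g_2)^\top:\mathbb C\to\mathbb C^2$ with $g_1,g_2>0$ and the prescribed norm. For small $\nu$ and $g_2$, step (b) applies to both triples
$$(a,b,k)=(\hat p-\nu\hat\xi,\ \hat\xi,\ \ell_\phi-\nu),\qquad(a,b,k)=\big((\hat q-g_2^2\ell_\psi\hat\zeta)/g_1,\ g_1\hat\zeta,\ \ell_\psi\big).$$
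It yields pairs $(h_1,v_1)$ and $(h_2,v_2)$. Define
$$\phi(u)=\tfrac\nu2|u|^2+h_1(u),\qquad\psi(z)=h_2(z_1)+\tfrac{\ell_\psi}2|z_2|^2,$$
$$A=(-c+i\epsilon\Omega)I,\qquad B=-AG,\qquad E=I.$$
These data have the prescribed constants.

With $v_3=-(i\Omega+\nu)v_1/(g_2\ell_\psi)$, the curve $(u,z_1,z_2)=(v_1,v_2,v_3)e^{i\Omega t}$ satisfies the controller equation. It satisfies the plant equation for the sinusoid $w:=\epsilon\dot z-Az-Bu$.

Now add $(\hat\xi,G\hat\zeta)e^{i\Omega t}$ to this solution. The terms $\nabla\phi$ and $G^\top\nabla\psi$ change by $\hat pe^{i\Omega t}$ and $\hat qe^{i\Omega t}$, so the controller equation still holds. So does the plant equation, because $i\epsilon\Omega\hat\zeta=(-c+i\epsilon\Omega)(\hat\zeta-\hat\xi)$. This is a second periodic solution. ∎

### 5.2. A Sufficient Condition for Incremental Stability

Constraint forces can move $\xi$ arbitrarily fast. The next lemma bounds this motion by the energy it dissipates.

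**Lemma 5.1 (Displacement bound).** *Let $\sigma=\sigma_\delta(U)<\infty$. Let $\Theta(t)=\sum_{i=1}^k\vartheta_i(t)n_in_i^\top$, with $n_i\in\mathcal N$ and $\vartheta_i\ge0$ bounded and measurable. If $\dot\xi=-\Theta\xi+d$, then for $s\le t$,*
$$\|\xi(t)-\xi(s)\|\le\delta\|\xi(s)\|+\Big(2\sigma\int_s^t\xi^\top\Theta\xi\Big)^{1/2}+(1+\sqrt\sigma)\int_s^t\|d\|.$$

*Proof.* The closed convex hull of $\mathcal S$ is closed under products. It contains
$$e^{-\tau nn^\top}=e^{-\tau}I+(1-e^{-\tau})P_n,\qquad\tau\ge0.$$
By the Lie product formula and approximation by step functions, it contains the transition matrices of $\dot v=-\Theta v$. Inequality (4.1) bounds the convex function $M\mapsto\|M\xi-\xi\|^2+\sigma\|M\xi\|^2$, so it holds for these matrices too.

Write $\xi=v+r$, where $\dot v=-\Theta v$ and $r(s)=0$. Since $\|v(s)\|^2-\|v(t)\|^2=2\int_s^tv^\top\Theta v$, we get
$$\|v(t)-v(s)\|\le\delta\|\xi(s)\|+\Big(2\sigma\int_s^tv^\top\Theta v\Big)^{1/2}.$$
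Also $\|r(\tau)\|\le\int_s^\tau\|d\|$, and therefore
$$\int_s^tr^\top\Theta r\le\int_s^t\langle r,d\rangle\le\frac12\Big(\int_s^t\|d\|\Big)^2.$$
Apply the triangle inequality for the seminorm $(\int v^\top\Theta v)^{1/2}$ to $v=\xi-r$, and add $\|r(t)\|$. ∎

**Proposition 5.2.** *Let $\delta\ge0$ and $\sigma=\sigma_\delta(U)<\infty$. The loop (3.1) is IES if*
$$\kappa:=\sqrt{\ell_\psi}\Big(\frac{\delta b_0}{\sqrt\nu}+\sqrt{2\sigma\epsilon b_0b_1}+(1+\sqrt\sigma)\,\epsilon b_1\sqrt\ell\Big)<1.$$

*Proof.* By (F1), write $U=\bigcap_{i\ge1}\{u:\langle n_i,u\rangle\le c_i\}$ with $n_i\in\mathcal N$, allowing repetitions. Define
$$\chi_k(u)=\frac k2\sum_{i\le k}(\langle n_i,u\rangle-c_i)_+^2,$$
with $\chi_k=0$ if $U=\mathbb R^{n_u}$. We first replace $N_U$ by $\nabla\chi_k$. Since $(\cdot)_+$ is nondecreasing and Lipschitz, the difference of two solutions obeys $\dot\xi=-\Theta\xi+d$, with $\Theta$ as in Lemma 5.1.

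Fix $T>0$, let $\|\cdot\|_T$ be the $L^2[0,T]$ norm, and put
$$\Gamma^2=\int_0^T\big(\xi^\top\Theta\xi+\alpha^2+\beta^2\big).$$
By (5.1) and (5.2),
$$\tfrac12\|\xi(T)\|^2+\Gamma^2\le\tfrac12\|\xi(0)\|^2+\sqrt{\ell_\psi}\,\Gamma\,\|\eta\|_T.\tag{5.4}$$
Extend $\xi$ by $\xi(0)$ for $t<0$. Because $G=\int_0^\infty e^{A\tau}B\,d\tau$, variation of constants gives
$$\eta(t)=e^{At/\epsilon}\eta(0)+\int_0^\infty e^{A\tau}B\,\big(\xi(t-\epsilon\tau)-\xi(t)\big)\,d\tau.\tag{5.5}$$
Apply Lemma 5.1 with $s=\max\{0,t-h\}$. Fubini's theorem, Young's convolution inequality, and (5.1) yield
$$\|\xi-\xi(\cdot-h)\|_T\le\delta\sqrt h\,\|\xi(0)\|+\Big(\frac\delta{\sqrt\nu}+\sqrt{2\sigma h}+(1+\sqrt\sigma)h\sqrt\ell\Big)\Gamma.$$
Insert this into (5.5) with $h=\epsilon\tau$, and use $\int_0^\infty\sqrt\tau\,\|e^{A\tau}B\|\,d\tau\le\sqrt{b_0b_1}$. We obtain
$$\sqrt{\ell_\psi}\,\|\eta\|_T\le C_0\|X(0)\|+\kappa\Gamma,$$
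where $C_0$ does not depend on $k$, $T$, or $w$.

Since $\kappa<1$, (5.4) bounds $\Gamma$ and $\|\xi(T)\|$ by a constant times $\|X(0)\|$. Moreover, $\|\xi\|_T\le\Gamma/\sqrt\nu$, and $\zeta$ is the state of a Hurwitz system driven by $\xi$. Hence
$$\sup_{t\ge0}\|X(t)\|\le C\|X(0)\|,\qquad\int_0^\infty\|X\|^2\le C^2\|X(0)\|^2,$$
with $C$ independent of $k$ and $w$. By Lemma A.1 in the Appendix, these bounds pass to (3.1). They hold from any initial time, so
$$(t-s)\|X(t)\|^2\le C^2\int_s^t\|X\|^2\le C^4\|X(s)\|^2.$$
Thus $\|X\|$ at least halves over each interval of length $4C^4$, which proves IES. ∎

### 5.3. Construction of Two Periodic Solutions

For the converse, we use a disturbance that pushes two solutions against the boundary, so that their difference turns back and forth with little loss. The phase lag of the plant restores that loss.

**Proposition 5.3.** *There is a universal $\epsilon_0\in(0,1]$ with the following property. For distinct unit vectors $v_0,v_1$, set*
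$$\nu=\frac{\|v_0-v_1\|^2}{800},\qquad Q=\nu I+\frac{(v_0-v_1)(v_0-v_1)^\top}{2\|v_0-v_1\|^2}.$$
*If $0<\epsilon\le\epsilon_0$ and some $M\in\mathcal S$ satisfies $1-\langle v_1,Mv_0\rangle<\epsilon\nu$, then (3.2) fails to entrain.*

*Proof.* Primes denote derivatives in the fast time $\tau=t/\epsilon$. We first construct a periodic solution $X=(\xi,\zeta_1,\zeta_2)$ of
$$\xi'=-\epsilon\nu\xi-\epsilon Q\zeta_2-\Theta(\tau)\xi,\qquad\zeta_1'=\xi-\zeta_1,\qquad\zeta_2'=\zeta_1-\zeta_2,\tag{5.6}$$
for a suitable symmetric $\Theta$. We then realize $X$ as the difference of two solutions of (3.2).

*(a) A symmetric periodicity condition.* Let $\mathcal A$ be the matrix of (5.6) for $\Theta=0$, and let
$$J=\begin{bmatrix}I&0&0\\0&0&-\epsilon Q\\0&-\epsilon Q&0\end{bmatrix}.$$
The product of $J$ with the matrix of (5.6) is symmetric at every time. Therefore, if a *pulse* $\Theta$ on $[0,h]$ has transition matrix $\Phi$, the time-reversed pulse has transition matrix $J^{-1}\Phi^\top J$.

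Consider the periodic schedule consisting of the pulse, one time unit with $\Theta=0$, the reversed pulse, and one more unit with $\Theta=0$. Let $Y_0,Y_1$ be the states at the starts of the two pulses. They define a periodic solution exactly when $(Y_0,Y_1)$ lies in the kernel of the symmetric matrix
$$\mathcal H(\Phi)=\begin{bmatrix}Je^{-\mathcal A}&-\Phi^\top J\\-J\Phi&Je^{-\mathcal A}\end{bmatrix}.$$

*(b) Instantaneous pulses.* Let $\Phi=\operatorname{diag}(M,I,I)$ for a matrix $M$, and put $\Pi=\operatorname{diag}(0,I,I)$. Let $Y_\pm=(Y_0\pm Y_1)/2$, and let $\xi_0,\xi_1,\xi_\pm$ be the corresponding first components. Half the quadratic form of $\mathcal H(\Phi)$ is
$$\sum_\pm Y_\pm^\top J(e^{-\mathcal A}\mp\Pi)Y_\pm-\xi_1^\top M\xi_0.$$
Its $\zeta\zeta$ block does not depend on $M$. When this block is invertible, the Schur complement is
$$\mathcal Q_M(\xi_0,\xi_1)=\xi_+^\top K_+\xi_++\xi_-^\top K_-\xi_--\xi_1^\top M\xi_0.$$
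Here $K_\pm$ maps $\xi(1)$ to $\xi(0)$ along solutions of $X'=\mathcal AX$ with $\zeta(0)=\pm\zeta(1)$.

Diagonalizing $Q$ reduces the computation of $K_\pm$ to scalar systems with $\xi'=-a\xi-b\zeta_2$. In these, $a=\epsilon\nu$ and $b$ is an eigenvalue of $\epsilon Q$. At $a=b=0$, the $\zeta\zeta$ block of $e^{-\mathcal A}$ has only the eigenvalue $e$. So the required inverses exist for small $a,b>0$, and the scalar versions $k_\pm(a,b)$ of $K_\pm$ are analytic near $(0,0)$.

With $\xi(1)=1$, we have $k_\pm=1+\int_0^1(a\xi+b\zeta_2)$. At $a=b=0$ we have $\xi\equiv1$. For the plus sign, $\zeta_2\equiv1$. For the minus sign, with $r=2e/(e+1)$,
$$\zeta_1=1-re^{-\tau},\qquad\zeta_2=1-(r\tau+r^2/2)e^{-\tau},\qquad\int_0^1\zeta_2=5-2r-r^2<-0.06.$$
Hence there is a universal $\epsilon_0\in(0,1]$ such that, for $0<a,b\le\epsilon_0$, the inverses exist and
$$1<k_+\le1+2a+2b,\qquad0<k_-\le1+2a-b/20.$$
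It follows that
$$\mathcal Q_I=\xi_+^\top(K_+-I)\xi_++\xi_-^\top(K_-+I)\xi_-$$
is positive definite.

Now take the matrix $M$ of the statement. The vectors $v_\pm=(v_0\pm v_1)/2$ satisfy $Qv_+=\nu v_+$, $Qv_-=(\nu+\frac12)v_-$, and $\|v_+\|^2+\|v_-\|^2=1$. Also $\|v_-\|^2=200\nu$. Thus
$$\mathcal Q_M(v_0,v_1)\le1-\langle v_1,Mv_0\rangle+4\epsilon\nu-\frac\epsilon{40}\|v_-\|^2<0.\tag{5.7}$$

*(c) A shortest product.* Consider products $M=R_k\cdots R_1$ with $R_i=I-s_in_in_i^\top$, $n_i\in\mathcal N$, and $0<s_i<1$. By (5.7) and continuity, $\mathcal Q_M$ fails to be positive definite for some such product. Choose one with the least number $k\ge1$ of factors.

Let $M$ be any such product of $k$ factors, and suppose $\mathcal Q_M(\xi_0,\xi_1)\le0$ with $(\xi_0,\xi_1)\ne0$. Put
$$\pi_i=\langle n_i,R_{i-1}\cdots R_1\xi_0\rangle,\qquad\tilde\pi_i=\langle n_i,R_{i+1}\cdots R_k\xi_1\rangle.$$
If $M_i$ is the product with $R_i$ omitted, then $\mathcal Q_M=\mathcal Q_{M_i}+s_i\pi_i\tilde\pi_i$ at $(\xi_0,\xi_1)$. Minimality gives $\mathcal Q_{M_i}(\xi_0,\xi_1)>0$, so
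$$\pi_i\tilde\pi_i<0,\qquad i=1,\dots,k.\tag{5.8}$$

Let $M(s)$ be our chosen product with $s_k$ replaced by $s$. By minimality, $\mathcal Q_{M(0)}$ is positive definite. By (5.8), $\mathcal Q_{M(\bar s)}$ takes a negative value for any fixed $\bar s\in(s_k,1)$.

*(d) Smooth pulses.* Choose $k$ consecutive disjoint closed intervals in $(0,h)$. On the $i$th, set $\Theta=\vartheta_i(\tau)n_in_i^\top$, where $\vartheta_i\ge0$ is a smooth bump supported there with integral $-\log(1-s_i)$. Scale the last bump to have integral $-\log(1-s)$, and set $\Theta=0$ elsewhere. The transition matrix $\Phi_h(s)$ is continuous in $s$. As $h\to0$, it converges to $\operatorname{diag}(M(s),I,I)$, uniformly for $s\in[0,\bar s]$.

The inertia of a symmetric matrix is the sum of the inertias of an invertible principal block and its Schur complement. By (b) and (c), the limiting matrix $\mathcal H$ is therefore nonsingular at $s=0$ and has strictly more negative eigenvalues at $s=\bar s$. Both properties persist for small $h$. Consequently $\mathcal H(\Phi_h(s))$ is singular at some $s=s^h$, and (5.6) has a nonzero smooth periodic solution.

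Along a subsequence $h\to0$, the numbers $s^h$ converge to some $s^0$, and unit kernel vectors converge to a kernel vector of the limiting matrix. Hence $s^0>0$. The limiting pair $(\xi_0,\xi_1)$ is nonzero, because the $\zeta\zeta$ block is invertible, and it satisfies $\mathcal Q_{M(s^0)}(\xi_0,\xi_1)=0$. Thus (5.8) applies.

Uniformly on the $i$th interval of the pulse,
$$\langle n_i,\xi(\tau)\rangle=\pi_i\exp\Big(-\int_0^\tau\vartheta_i\Big)+o(1).$$
The analogous formula with $\tilde\pi_i$ holds in the reversed pulse. We fix $h$ in the subsequence so small that none of these functions vanishes.

*(e) Realization.* Relabel the $2k$ intervals in one period as $I_j$, with normals $n_j$ and bumps $\vartheta_j$. Let $e_j\in\{\pm1\}$ be the sign of $\langle n_j,\xi\rangle$ on $I_j$. Choose a smooth boundary point $y_j$ with normal $n_j$, and an interior point $y_0$.

Multiply $X$ by a small positive constant. By (F2), we can arrange that $y_j-e_j\xi(\tau)\in U$ on a neighborhood of $I_j$, and that $y_0+\xi(\tau)\in U$ for all $\tau$. Take these neighborhoods disjoint.

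On $I_j$, set $u=y_j$ if $e_j=-1$, and $u=y_j-\xi$ if $e_j=1$. Outside the neighborhoods, set $u=y_0$. Join these choices with a smooth periodic partition of unity. Since $U\cap(U-\xi(\tau))$ is convex, both $u$ and $\tilde u:=u+\xi$ remain in $U$.

On $I_j$, one of $u,\tilde u$ equals $y_j$. Assign it the normal force $\vartheta_j|\langle n_j,\xi\rangle|\,n_j$, and assign zero force in every other case. This defines smooth functions $f\in N_U(u)$ and $\tilde f\in N_U(\tilde u)$ with $\tilde f-f=\Theta\xi$.

Let $z_1$ be the periodic solution of $z_1'=u-z_1$, and set
$$z_2=-(\epsilon Q)^{-1}(u'+\epsilon\nu u+f),\qquad w=z_2'+z_2-z_1.$$
Then $(u,z_1,z_2)$ solves (3.2) with the smooth periodic disturbance $w$. By (5.6), so does $(u,z_1,z_2)+X$. ∎

### 5.4. Proofs of Theorems 4.4 and 4.5

**Lemma 5.4.** *The following are equivalent:*

1. *$U$ is not rigid.*
2. *There are distinct unit vectors $v_0,v_1$ and $M_k\in\mathcal S$ with $M_kv_0\to v_1$.*
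3. *$\sigma_\delta(U)=\infty$ for some $\delta>0$.*

*Proof.* A nonconvergent sequence of projections has nonincreasing norms, so it has two distinct cluster points of equal norm. Finite pieces of the sequence carry points arbitrarily near the first to points arbitrarily near the second. Since elements of $\mathcal S$ are nonexpansive, normalization gives 1 ⇒ 2.

Under 2, we have $\langle M_k^\top v_1,v_0\rangle\to1$, so $M_k^\top v_1\to v_0$. Also $M_k^\top\in\mathcal S$. Starting at $v_0$, alternate products of the two kinds with errors summing to less than $\|v_0-v_1\|/3$. The resulting sequence does not converge, which gives 1.

Statement 2 gives 3 for $0<\delta<\|v_0-v_1\|$. Conversely, 3 gives unit vectors $\xi_k$ and $M_k\in\mathcal S$ with
$$4\ge\|M_k\xi_k-\xi_k\|^2>\delta^2+k\big(1-\|M_k\xi_k\|^2\big).$$
Subsequential limits of $\xi_k$ and $M_k\xi_k$ satisfy 2. ∎

*Proof of Theorem 4.4.* If $U$ is rigid, choose $\delta>0$ with $\delta b_0\sqrt{\ell_\psi/\nu}<1$. Then $\sigma_\delta(U)<\infty$, and Proposition 5.2 applies for all small $\epsilon$.

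If $U$ is not rigid, take $v_0,v_1,M_k$ from Lemma 5.4. The two vectors determine $\nu$ and $Q$ in Proposition 5.3. For each $\epsilon\le\epsilon_0$, the hypothesis of that proposition holds with $M=M_k$ for large $k$. ∎

*Proof of Theorem 4.5.* For (i), take $\delta=0$ in Proposition 5.2. Since $\sigma(U)\ge1$, the stated bound gives $\kappa\le\frac12+\frac14$. For two-lag loops, $\|e^{A\tau}B\|\le(1+\tau)e^{-\tau}$, so $b_0\le2$ and $b_1\le3$. We may take $\ell_\psi=1$ and $\ell=3$, which gives the constant $48$.

For (ii), choose a unit vector $v_0$ and $M\in\mathcal S$ such that, with $r=\|Mv_0-v_0\|\le2$,
$$1-\|Mv_0\|^2<\epsilon r^2/3200.$$
Then $Mv_0\ne0$. The unit vector $v_1=Mv_0/\|Mv_0\|$ satisfies
$$\|v_1-Mv_0\|=1-\langle v_1,Mv_0\rangle=1-\|Mv_0\|<\epsilon r^2/3200<r/2.$$
Hence $\|v_0-v_1\|>r/2$, and $1-\langle v_1,Mv_0\rangle<\epsilon\|v_0-v_1\|^2/800$. Proposition 5.3 applies. ∎

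## 6. Results for Common Constraint Sets

Part (ii) below is known from the literature on products of projections [15, 13]. We include a short proof for completeness.

**Proposition 6.1.**

*(i) A box $U\ne\mathbb R^{n_u}$ has $\sigma(U)=1$.*

*(ii) A polyhedron has $\sigma(U)<\infty$ and is therefore rigid.*

*(iii) A polygon with $m$ edges has $\sigma(U)\le2m+1$. For $m\ge8$, the regular $m$-gon has $\sigma(U)\ge m/15$.*

*(iv) If $\mathcal N$ contains a nonconstant Lipschitz curve, then $U$ is not rigid.*

*Proof.* (i) Each $M\in\mathcal S$ is an orthogonal projection, so (4.1) is an equality for $\delta=0$ and $\sigma=1$.

(ii) We use induction on the finite set $\mathcal N$, the empty case being trivial. Let $\sigma'$ be a constant valid for all proper subsets. We may assume that $\xi\in\operatorname{span}\mathcal N$ and that $M$ uses every normal. Put $\Lambda=\|\xi\|^2-\|M\xi\|^2$.

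Up to and including the first step at which all normals have been used, the iterates stay within $(1+\sqrt{\sigma'})\sqrt\Lambda$ of $\xi$. Each subspace $n^\perp$ contains one of these iterates. Hence
$$\max_{n\in\mathcal N}|\langle n,\xi\rangle|\le(1+\sqrt{\sigma'})\sqrt\Lambda.$$
The left side is a norm on $\operatorname{span}\mathcal N$, and $\|M\xi-\xi\|\le2\|\xi\|$. This proves $\sigma(U)<\infty$. Rigidity follows from Lemma 5.4.

(iii) Let $\|\xi\|=1$ and $r=\|M\xi\|$. The case $r=0$ is immediate. Otherwise, step $i$ turns the vector by an angle $\omega_i\in[0,\pi/2)$ and multiplies its norm by $\cos\omega_i\le e^{-\omega_i^2/2}$. The projected iterates lie on at most $2m$ rays. Erasing loops in this sequence of rays leaves at most $2m$ steps. The angle $\omega$ between $\xi$ and $M\xi$ therefore satisfies
$$\omega^2\le2m\sum_i\omega_i^2\le4m\log(1/r).$$
Since $2r\log(1/r)\le1-r^2$,
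$$\|M\xi-\xi\|^2\le(1-r)^2+r\omega^2\le(2m+1)(1-r^2).$$
For the regular polygon, start with a unit vector along one edge and project onto the next $k=\lceil m/4\rceil\le3m/8$ edge directions. The vector turns by an angle in $[\pi/2,3\pi/4]$, so its displacement is at least $1$. Its squared norm drops by at most $k(2\pi/m)^2<15/m$.

(iv) Shortening the curve $n:[0,1]\to\mathcal N$ if necessary, assume $n(1)\ne\pm n(0)$. Choose a unit vector $v_0\perp n(0)$ with $\langle v_0,n(1)\rangle\ne0$. Set
$$M_k=P_{n(1)}\cdots P_{n(2/k)}P_{n(1/k)}.$$
The vector entering step $i$ is orthogonal to $n((i-1)/k)$, so that step reduces its squared norm by $O(k^{-2})$. Thus a subsequence of $M_kv_0$ converges to a unit vector orthogonal to $n(1)$. This vector differs from $v_0$, and Lemma 5.4 applies. ∎

**Corollary 6.2 (Semialgebraic constraints).** *Let $U$ be semialgebraic and satisfy Assumption 3.3. Every loop (3.1) on $U$ is IES for all sufficiently small gains if and only if $U$ is a polyhedron.*

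*Proof.* By the Tarski–Seidenberg theorem, $\mathcal N$ is semialgebraic. If $U$ is not a polyhedron, then $\mathcal N$ is infinite by (F1), so it contains a nonconstant $C^1$ arc. Apply Proposition 6.1(ii), (iv) and Theorem 4.4. ∎

Balls and ellipsoids in dimension at least two therefore admit loops that fail to entrain at every small gain. So do second-order cones in dimension at least three. Replacing the disc in Example 3.4 by a regular $m$-gon restores entrainment at small gain. By Theorem 4.5, the largest gain below which all two-lag loops on this polygon are IES has order $1/m$ as $m\to\infty$.

## 7. Conclusion

Whether an OFO loop inherits incremental stability from its plant and reduced model depends on its input constraints. Without constraints and with $\mu(A)<0$, the gain bound $2c/(L+\sqrt{L\ell})$ gives strong contractivity and is optimal in terms of these constants. With projection, small gain suffices for all plants and costs exactly on rigid sets. The constant $\sigma(U)$ controls how small the gain must be, uniformly in the strong convexity parameter.

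Open directions include (i) nonlinear plants, (ii) disturbances with prescribed amplitude and rate bounds, and (iii) estimates of $\sigma(U)$ for structured polytopes in high dimension.

## Appendix

**Lemma A.1 (Penalty approximation).** *Let $x=(u,z)$ solve (3.1). Let $x_k=(u_k,z_k)$ solve the system with $N_U$ replaced by $\nabla\chi_k$, with the same initial state and disturbance. Then $x_k\to x$ uniformly on bounded time intervals.*

*Proof.* On $[0,T]$, the normal force $f\in N_U(u)$ is essentially bounded by some $R$, because $x$ is Lipschitz. The definition of the normal cone gives
$$\langle f,u_k-u\rangle\le R\operatorname{dist}(u_k,U).$$
Convexity and $\chi_k(u)=0$ give $\langle\nabla\chi_k(u_k),u_k-u\rangle\ge\chi_k(u_k)$. With $\Lambda$ a Lipschitz constant of the remaining terms, we obtain
$$\tfrac12\tfrac d{dt}\|x_k-x\|^2\le\Lambda\|x_k-x\|^2+\big(R\operatorname{dist}(u_k,U)-\chi_k(u_k)\big)_+.$$
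Since $\operatorname{dist}(u_k,U)\le\|x_k-x\|$, Grönwall's inequality bounds $x_k$ uniformly in $k$. The continuous functions $(R\operatorname{dist}(\cdot,U)-\chi_k)_+$ decrease pointwise to zero, hence uniformly on compact sets by Dini's theorem. A second application of Grönwall's inequality proves the claim. ∎

## References

[1] I. Amemiya and T. Andô, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), 26 (1965), pp. 239–244.

[2] M. Bianchi and F. Dörfler, *A stability condition for online feedback optimization without timescale separation*, arXiv:2412.10964.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[4] F. Bullo, *Contraction Theory for Dynamical Systems*, 1.2 ed., Kindle Direct Publishing, 2024.

[5] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, *Timescale separation through the lens of operator theory*, arXiv:2608.02443.

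[6] M. Colombino, E. Dall'Anese, and A. Bernstein, *Online optimization as a feedback controller: Stability and tracking*, IEEE Trans. Control Netw. Syst., 7 (2020), pp. 422–432.

[7] L. Cothren, F. Bullo, and E. Dall'Anese, *Online feedback optimization and singular perturbation via contraction theory*, arXiv:2310.07966.

[8] D. Del Vecchio and J.-J. E. Slotine, *A contraction theory approach to singularly perturbed systems*, IEEE Trans. Automat. Control, 58 (2013), pp. 752–757.

[9] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep., 35 (1991), pp. 31–62.

[10] A. Duvall and E. D. Sontag, *Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs*, arXiv:2310.03241.

[11] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, *Timescale separation in autonomous optimization*, IEEE Trans. Automat. Control, 66 (2021), pp. 611–624.

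[12] B. Kirchheim, E. Kopecká, and S. Müller, *Do projections stay close together?*, J. Math. Anal. Appl., 350 (2009), pp. 859–871.

[13] B. Kirchheim, E. Kopecká, and S. Müller, *Monotone curves*, Math. Ann., 351 (2011), pp. 81–93.

[14] S. Menta, A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler, *Stability of dynamic feedback optimization with applications to power systems*, in Allerton Conf. on Communication, Control, and Computing, 2018, pp. 136–143.

[15] M. Práger, *On a principle of convergence in a Hilbert space* (in Russian), Czechoslovak Math. J., 10 (1960), pp. 271–282.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[17] M. Sakai, *Strong convergence of infinite products of orthogonal projections in Hilbert space*, Appl. Anal., 59 (1995), pp. 109–120.

[18] J. W. Simpson-Porco, *Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems*, arXiv:2103.06836.

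[19] N. Vanspranghe, P. Lorenzetti, L. Paunonen, and G. Weiss, *Projected integral control of impedance passive nonlinear systems*, arXiv:2506.14267.

[20] A. Vladimirov, L. Elsner, and W.-J. Beyn, *Stability and paracontractivity of discrete linear inclusions*, Linear Algebra Appl., 312 (2000), pp. 125–134.
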